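# The worst-case Kolmogorov–Smirnov tail at a given distance, and a sharp threshold for the factor 2 in the DKWM inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions with $d(F,G)\le\delta$ make the sample Kolmogorov–Smirnov distance most likely to overshoot $\delta$ by a standardised amount $z$. For equal sample sizes and $4\delta z^2\ge1$, a non-asymptotic bound shows that, under a mild size condition, the worst case is a pair of shifted uniform distributions, up to an exponentially small term. A two-sided test of $d(F,G)\le\delta$ then costs essentially no more than a one-sided test, and the Dvoretzky–Kiefer–Wolfowitz–Massart factor 2 disappears. The threshold is sharp as $\delta\to0$. In the large-sample limit it also governs unequal sample sizes and the one-sample case.

## 1. Introduction

Take independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ from continuous distribution functions $F$ and $G$, with empirical distribution functions $F_n$ and $G_m$. Write $d(F,G):=\sup_x|F(x)-G(x)|$ for the Kolmogorov–Smirnov (KS) distance, and put $N:=nm/(n+m)$. For $0<\delta<1$, the quantity
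$$\alpha_{n,m}(\delta,t):=\sup\big\{\mathrm{Prob}[d(F_n,G_m)\ge t]\ :\ d(F,G)\le\delta\big\}$$
is the exact $p$-value of an observed distance $t$ under the hypothesis $d(F,G)\le\delta$.

When $F=G$, a large sample distance arises equally easily from either sign of $F_n-G_m$, which accounts for the factor 2 in the classical bounds. When $\delta>0$, the difference $F-G$ can exploit both signs only by travelling between $+\delta$ and $-\delta$, and each such crossing uses up probability mass. Is a crossing worth its cost?

We show that the answer depends on $4\delta z^2$, where $z:=\sqrt N(t-\delta)$. Above the value 1 the factor 2 disappears, both for finite equal samples [Proposition 1] and asymptotically for every sample-size ratio [Proposition 2a]. Below this value, oscillating pairs gain a constant factor [Proposition 2b].

## 2. Known tail bounds

For $F=G$, the DKWM inequality of Dvoretzky, Kiefer and Wolfowitz (1956) and Massart (1990) bounds $\mathrm{Prob}[\sqrt n\,d(F_n,F)>z]$ by $2e^{-2z^2}$. For two samples of size $n$, Gnedenko and Korolyuk (1951) used reflection to obtain
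$$p_0:=\mathrm{Prob}\big[\sup(F_n-G_n)\ge r/n\big]=\binom{2n}{n+r}\Big/\binom{2n}{n}.$$
Wei and Dudley (2012) showed that the two-sided bound $2e^{-2z^2}$ holds for $n=m\ge458$. The constant 2 cannot be reduced in either setting.

Underwood and Paillusson (2024) allow $F\ne G$. Their bound on the error in the estimated distance is $2e^{-2z^2}$ for one sample, and behaves like $\sqrt{8\pi}\,z\,e^{-2z^2}$ for two equal samples. Neither bound depends on $d(F,G)$, although they report numerical signs of faster convergence when it is positive. Del Barrio, Inouzhe and Matrán (2019) use the DKWM inequality to test a different approximate hypothesis, based on contamination.

For the *one-sided* statistic $\sup(F_n-G_m)$, monotonicity shows that the worst case is the **shifted pair**
$$F=\mathrm{Unif}[0,1],\qquad G=\mathrm{Unif}[\delta,1+\delta].$$
This idea goes back to the one-sample power bounds of Birnbaum (1953) and Chapman (1958); see Vincze (1967) for two-sample power calculations. The closest work to ours is by Álvarez-Esteban et al. (2014, Propositions 3.2 and 3.3). Starting from the limit theorem of Raghavachari (1973), they compute the limiting one-sided law for the shifted pair. They bound its tail by $3\exp[-2z^2/(1-4\lambda(1-\lambda)\delta^2)]$, where $\lambda$ is the limiting sample proportion. Monotonicity does not settle the two-sided problem, since a change that helps one sign hinders the other.

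Underestimation of the distance is simpler, because it is controlled by a single point at which $|F-G|$ is largest. For $n=m$ and $d(F,G)=\delta$, the central limit theorem at that point bounds the limiting lower tail by $(5z)^{-1}e^{-2z^2/(1-\delta^2)}$. We therefore study the upper tail.

## 3. The worst case for $d(F,G)\le\delta$

Let $m=n$, and let $p_\delta$ be the probability that $\sup(F_n-G_n)\ge r/n$ for the shifted pair. The number $K$ of $X_i$ below $\delta$ and the number $L$ of $Y_j$ above 1 are independent $\mathrm{Bin}(n,\delta)$ variables. Given them, the other observations form a uniformly random lattice path from height $K$ to height $L$. Reflection gives
$$p_\delta=1-\mathbb E\big[1-\psi_{KL};\ K,L\le r\big],\qquad \psi_{kl}:=\frac{(n-k)!\,(n-l)!}{(n-r)!\,(n+r-k-l)!},\tag{1}$$
where $\psi_{kl}:=0$ if $k+l>n+r$.

**Proposition 1.** *Let $r\le n$ be an integer, $t=r/n$ and $z=\sqrt{n/2}\,(t-\delta)$. Suppose that*
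$$4\delta z^2\ge1\qquad\text{and}\qquad\delta(r-n\delta)\ge3 .$$
*Then*
$$p_\delta\ \le\ \alpha_{n,n}(\delta,t)\ \le\ p_\delta+2p_0.\tag{2}$$
*Moreover, for $t<1$,*
$$\alpha_{n,n}(\delta,t)\ \le\ p_0\Big[(1+\delta)^{n+r}(1-\delta)^{n-r}+2\Big]\ \le\ \frac{1.005}{\sqrt{1-t^2}}\exp\Big(-\frac{2z^2}{1-\delta^2}\Big).\tag{3}$$

For $t>\delta$, the second hypothesis follows from the first once $n\delta\ge18$. The term $2p_0$ is exponentially small in $n\delta^2$.

As an example, take $n=100$, $\delta=0.2$ and $t=0.37$. Then (2) determines the $p$-value to within $2\times10^{-6}$, and (3) bounds it by $0.049$. The bound of Underwood and Paillusson gives $0.43$, and even $2e^{-2z^2}$ would give $0.11$.

The proof bounds the chance of an exceedance on an interval $[x,y]$ by $A(y)-C(x)$, where $A$ and $C$ are essentially the distribution functions of the first and last exceedance. These bounds telescope if $C$ catches up with $A$ in the time needed for a crossing. Our first lemma gives a criterion for this.

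**Lemma 1.** *Let $A,C$ be continuously differentiable on an interval $I$, with $\Lambda:=A-C>0$. Suppose that for some $w>0$ and some nondecreasing $\ell:I\to(0,1)$,*
$$2w\,\ell A'\ge\Lambda,\qquad 2w\,(1-\ell)C'\ge\Lambda.\tag{4}$$
*Then, for $0\le s\le1$ and $x,x+sw\in I$,*
$$C(x+sw)-C(x)\ \ge\ \max(s^2,s/2)\,\Lambda(x).$$
*In particular, $C(x+w)\ge A(x)$.*

*Proof.* Suppose the claim fails. Put $y_0:=\max(s^2,s/2)$ and $y(\xi):=[C(x)+y_0\Lambda(x)-C(\xi)]/\Lambda(\xi)$. Both $A$ and $C$ increase, so $0<y\le1$ on $[x,x+sw]$. Also $y(x)=y_0$, and
$$-y'=\frac{yA'+(1-y)C'}{\Lambda}\ge\frac1{2w\Psi(y,\ell)},\qquad \Psi(y,l):=\Big(\frac yl+\frac{1-y}{1-l}\Big)^{-1}.$$
Use $y$ as the variable. Then $\ell$ becomes a nonincreasing function $l(y)$, which we extend as a constant down to $y=0$. Since $y(x+sw)>0$,
$$s<2\int_0^{y_0}\Psi(y,l(y))\,dy.\tag{5}$$

For constant $l$, let $J(l):=\int_0^{y_0}\Psi(y,l)\,dy$. This is $y_0$ divided by the logarithmic mean of $1/\Psi(0,l)=1/(1-l)$ and $1/\Psi(y_0,l)\ge y_0/l$. The logarithmic mean is at least the geometric mean, so $J(l)\le\sqrt{y_0l(1-l)}$. Hence $J$ has an interior maximiser $l_*$, and $J(l_*)\le\sqrt{y_0}/2$.

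The function $\partial_l\Psi(y,l_*)$ integrates to zero over $[0,y_0]$. It changes sign once, from negative to positive, at some $y_*$. As $\Psi$ is concave in $l$,
$$\int_0^{y_0}\Psi(y,l(y))\,dy\le J(l_*)+\int_0^{y_0}\partial_l\Psi(y,l_*)\,[l(y)-l(y_*)]\,dy\le\frac{\sqrt{y_0}}2.$$
Since also $\Psi\le1$, (5) gives $s<\min(\sqrt{y_0},2y_0)=s$, a contradiction. ∎

**Notation 1.** Write $X_i=F^{-1}(U_i)$ and $Y_j=G^{-1}(V_j)$, with independent uniform $U_i,V_j$. The closure $\Gamma$ of $\{(F(x),G(x))\}$ is a continuous nondecreasing curve from $(0,0)$ to $(1,1)$, and every such curve arises from some pair. The condition $d(F,G)\le\delta$ confines $\Gamma$ to the strip $|u-v|\le\delta$.

Until Proposition 1 is proved we assume its hypotheses. With $\kappa:=r-n\delta$, they read $2\delta\kappa^2\ge n$ and $\delta\kappa\ge3$. Put
$$S(u,v):=\#\{i:U_i\le u\}-\#\{j:V_j\le v\},\qquad T(u,v):=\mathrm{Prob}[S(u,v)\ge r],$$
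so that $n\,d(F_n,G_n)=\max_\Gamma|S|$. Let $\Omega:=\{(u,v)\in[0,1]^2:0\le u-v\le\delta\}$. Write $P_k:=\mathrm{Prob}[S(u,v)=k]$, and $q_k$ for the same probability with samples of size $n-1$.

**Lemma 2.** *On $\Omega$ we have $q_{r-1}\ge q_r\ge q_{r+1}$, and*
$$T(u,v)=T(1-v,1-u),\qquad T_{uu},T_{vv}\ge0,\qquad T_{uv}\le0,\qquad T_u\ge\kappa T.$$

*Proof.* The substitution $(U,V)\mapsto(1-V,1-U)$ shows that the processes $S(u,v)$ and $S(1-v,1-u)$ have the same law.

A sum of independent Bernoulli variables is unimodal, with its modes within distance 1 of its mean (Darroch, 1964). This applies to $S$ after a translation. It also applies after deleting one point from each sample, or two points from the first. All these variables have mean at most $n\delta\le r-3$, so their mass functions are nonincreasing from $r-2$ onwards. Now
$$T_u=n[(1-v)q_{r-1}+vq_r],\qquad T_{uv}=-n^2(q_{r-1}-q_r).$$
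Similarly, $T_{uu}/[n(n-1)]$ is the mass at $r-2$ minus the mass at $r-1$ after deleting two $U_i$. This gives the stated signs, with $T_{vv}\ge0$ by symmetry.

The variable $S$ is a sum of $n$ independent steps equal to $1,-1,0$ with probabilities $\pi_+=u(1-v)$, $\pi_-=v(1-u)$ and $\pi_0=1-\pi_+-\pi_-$. By exchangeability,
$$P_k=\pi_+q_{k-1}+\pi_0q_k+\pi_-q_{k+1},\qquad kP_k=n(\pi_+q_{k-1}-\pi_-q_{k+1}).\tag{6}$$
With $f:=u-v=\pi_+-\pi_-$, it follows that
$$(k-nf)P_k=n\big[\pi_+(1-f)(q_{k-1}-q_k)+\pi_-(1+f)(q_k-q_{k+1})\big].\tag{7}$$
Summing over $k\ge j$, for any $j\ge r$, gives
$$\kappa\,\mathrm{Prob}[S\ge j]\le n\big[\pi_+(1-f)q_{j-1}+\pi_-(1+f)q_j\big].\tag{8}$$
For $j=r$ the right side is at most $T_u$, because $u(1-f)\le1$ and $(1-u)(1+f)\le1$. ∎

**Notation 2.** For $0\le x\le1-\delta$, let $S_x:=S(x+\delta,x)$ and
$$\Lambda(x):=\mathrm{Prob}[S_x\ge r]+\mathrm{Prob}[S_x>r],\qquad \eta:=\mathrm{Prob}\Big[\min_{[0,1-\delta]}S_x>r\Big].$$
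Define $A$ by $A(0):=\Lambda(0)$ and
$$A'(x):=n\big[(1-v)(q_{r-1}-q_r)+(1-u)(q_r-q_{r+1})\big]\quad\text{at }(u,v)=(x+\delta,x).\tag{9}$$
Finally, put $C:=A-\Lambda$.

**Lemma 3.** *For $0\le x\le y\le1-\delta$,*
$$\mathrm{Prob}\Big[\max_{[x,y]}S_\cdot\ge r\Big]+\mathrm{Prob}\Big[\min_{[x,y]}S_\cdot>r\Big]=A(y)-C(x).\tag{10}$$
*In particular $C(0)=0$, $A(1-\delta)=p_\delta+\eta$, and*
$$C(x)=A(1-\delta)-A(1-\delta-x).\tag{11}$$

*Proof.* The left side of (10), minus $\Lambda(x)$, equals
$$\mathrm{Prob}[S_x<r,\ r\text{ is visited}]-\mathrm{Prob}[S_x>r,\ r\text{ is visited}],$$
where visits are counted in $[x,y]$. Given $S_x$ and the numbers of up and down jumps, all orders of the jumps are equally likely. Reflect the path in the level $r$ between its first and last visits to $r$. This is an involution on the orders, and after the first visit it exchanges arrivals from below with arrivals from above.

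The displayed difference is therefore the expected number of arrivals at $r$ from below, minus the expected number from above. These arrivals have intensities $n[(1-v)q_{r-1}+vq_r]$ and $n[uq_r+(1-u)q_{r+1}]$, whose difference is (9). This proves (10). For (11), apply (10) to $[x,1-\delta]$ and to $[0,1-\delta-x]$, and use the symmetry in the proof of Lemma 2. ∎

**Lemma 4.** *The functions $A$ and $C$ satisfy (4) on $[0,1-\delta]$ with $w=\delta$.*

*Proof.* Put $\theta:=u+v-1$ and $\ell:=\frac12\big[1+\theta/(1+\delta|\theta|)\big]$, which increases with $x$. Add (8) for $j=r$ and $j=r+1$. Using (6) and the identity $\pi_+(1-\delta)+\pi_-(1+\delta)=\pi_0-\theta^2$, we obtain
$$\kappa\Lambda\le(n-\delta r)P_r-n\theta^2q_r.$$
Also $(n-r)P_r=n(\pi_0q_r+2\pi_-q_{r+1})\le n(1-\delta)q_r$. Hence
$$\kappa\Lambda\le nP_r\Big[1-\delta t-\theta^2\,\frac{1-t}{1-\delta}\Big].$$
The bracket is affine in $t\in[\delta,1]$, with end values $1-\delta^2-\theta^2$ and $1-\delta$. Both are at most $1-\delta|\theta|\le(1+\delta|\theta|)^{-1}$.

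Comparing the nonnegative terms of (7) and (9) gives
$$\kappa P_r\le\max\{u(1-\delta),v(1+\delta)\}\,A'\le\tfrac12(1+\theta+\delta|\theta|)\,A'.$$
Together these yield $\kappa^2\Lambda\le n\ell A'$. As $n\le2\delta\kappa^2$, this proves the first inequality in (4). The second follows from (11), because $x\mapsto1-\delta-x$ replaces $\ell$ by $1-\ell$. ∎

**Corollary 1.**

- (a) *$A(y-\delta)\le C(y)$ for $\delta\le y\le1-\delta$.*
- (b) *$T(y,x)-T(x,x)\le C(y)-C(x)$ for $0\le x\le y\le\min(x+\delta,1-\delta)$.*
- (c) *$T(1,y)\le A(1-\delta)-A(y-\delta)$ for $\max(\delta,1-\delta)\le y\le1$.*

*Proof.* Part (a) follows from Lemmas 1 and 4.

For (b), write $y=x+s\delta$. If $s\ge\frac12$, then $T_u\ge\kappa T$ and $\delta\kappa\ge3$ give
$$T(y,x)\le e^{-3(1-s)}T(x+\delta,x)\le s^2\Lambda(x).$$
If $s\le\frac12$, convexity and the case $s=\frac12$ give
$$T(y,x)-T(x,x)\le2s\,T(x+\delta/2,x)\le s\Lambda(x)/2.$$
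In both cases Lemma 1 completes the argument.

For (c), note that $T(1,y)=T(1-y,0)\le C(1-y)$ by (b), and apply (11). ∎

**Proof of Proposition 1.** The lower bound in (2) comes from the shifted pair. For the upper bound, let $E_0$ be the event that $|S(x,x)|\ge r$ for some $x$. Then $\mathrm{Prob}[E_0]\le2p_0$. Define
$$e(x,y):=\mathrm{Prob}\big[E_0\text{ fails, and }S(u,v)\ge r\text{ for some }(u,v)\in\Omega\cap[x,y]^2\big].$$

Off the diagonal, $\Gamma$ consists of countably many excursions. Each joins some $(x,x)$ to some $(y,y)$, and the intervals $(x,y)$ are disjoint. On an excursion with $u>v$, the event $S(u,v)\le-r$ implies $S(v,v)\le-r$, and hence $E_0$. Outside $E_0$, this excursion therefore contributes probability at most $e(x,y)$. Exchanging the samples gives the same bound when $u<v$. Thus it suffices to prove, for every partition $0=x_0<\dots<x_k=1$, that
$$\sum_i e(x_{i-1},x_i)\le p_\delta.\tag{12}$$

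Since $S$ increases in $u$ and decreases in $v$,
$$e(x,y)\le T(y,x)-\max\{T(x,x),T(y,y)\}.\tag{13}$$
If $y-x\ge\delta$, then $S(u,v)\le S_{\min(v,y-\delta)}$ on $\Omega\cap[x,y]^2$, so Lemma 3 also gives
$$e(x,y)\le A(y-\delta)-C(x)-\eta.\tag{14}$$

Let $[x,y]$ be the interval of the partition with $x\le1-\delta<y$. By (13), (14) and Corollary 1(a,b), each earlier interval contributes at most $C(x_i)-C(x_{i-1})$. These bounds sum to $C(x)$. By (13) and $T_{uv}\le0$, each later interval contributes at most $T(1,x_{i-1})-T(1,x_i)$. These bounds sum to $T(1,y)$. It remains to show that
$$e(x,y)+T(1,y)\le A(1-\delta)-\eta-C(x).\tag{15}$$

If $y\ge x+\delta$, this follows from (14) and Corollary 1(c). Otherwise the left side is at most $T(y,x)-T(x,x)+T(1,y)$. By Lemma 2 this expression is convex in $y\in[1-\delta,x+\delta]$, so we need only check the two ends.

- At $y=1-\delta$, Corollary 1(b) bounds it by $C(1-\delta)-C(x)+\Lambda(1-\delta)-\eta$.
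- At $y=x+\delta$, Corollary 1(c) bounds it by $\Lambda(x)-\eta+A(1-\delta)-A(x)$.

Both bounds equal the right side of (15). This proves (12), and hence (2).

For (3), we first show that $p_\delta\le\mathbb E\psi_{KL}$. If $k\le r<l$, then $\psi_{kl}=\prod_{i=1}^{r-k}\frac{n-r+i}{n-l+i}\ge1$. If $k>r$, the binomial theorem and $r\ge n\delta$ give
$$\mathbb E\psi_{kL}=\prod_{i=0}^{k-r-1}\frac{(n-i)(1-\delta)}{n-i-r}\ge1.$$
Therefore, by (1),
$$p_\delta\le\mathbb E\psi_{KL}\le\frac{n!^2}{(n-r)!}\sum_{k+l\le n+r}\frac{\delta^{k+l}(1-\delta)^{2n-k-l}}{k!\,l!\,(n+r-k-l)!}=p_0e^{h(\delta)},$$
where $h(x):=(n+r)\log(1+x)+(n-r)\log(1-x)$. This gives the first inequality in (3).

The remainder in Stirling's formula for $\log k!$ is convex, so $p_0\le(1-t^2)^{-1/2}e^{-h(t)}$. From $h'(x)=2n(t-x)/(1-x^2)$ we get
$$h(t)-h(\delta)\ge\frac{2z^2}{1-\delta^2},\qquad h(\delta)\ge2\delta\kappa\ge6.$$
Since $2e^{-6}<0.005$, the second inequality follows. ∎

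We now allow any sample-size ratio. Let $n,m\to\infty$ with $m/(n+m)\to\lambda$, where without loss of generality $\lambda\in[\frac12,1]$. The one-sample problem is included by taking $G_m=G$, $N=n$ and $\lambda=1$. Put
$$\mu:=1-\lambda,\qquad\varrho:=\sqrt{1-4\lambda\mu\delta^2},\qquad Q:=\varrho^{-1}e^{-2z^2/\varrho^2}.$$
Let $\Pi:=\lim\alpha_{n,m}(\delta,\delta+z/\sqrt N)$, which exists by Lemma 5 below. Let $\Pi_{\rm sh}$ be the corresponding limiting probability for the shifted pair.

**Proposition 2a.** *Let $z\ge1$.*

- (i) *If $8\mu\delta z^2\ge1$, then $\Pi=\Pi_{\rm sh}\le Q$.*
- (ii) *If $4\delta z^2\ge1$, then $\Pi\le(1+1/z)\,Q$.*

**Proposition 2b.** *Fix $\lambda$ and $\gamma>0$, and let $z\to\infty$ with $4\delta z^2=\gamma$.*

- (i) *If $2\mu\gamma<1$, then $\Pi>\Pi_{\rm sh}$ for all large $z$.*
- (ii) *The constant $c(\gamma):=\liminf e^{2z^2}\Pi$ equals 1 for $\gamma\ge1$, exceeds 1 for $\gamma<1$, and tends to 2 as $\gamma\to0$.*

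Thus both thresholds in Proposition 2a are sharp. They coincide for equal sample sizes, so the constant 4 in Proposition 1 is also best possible.

**Notation 3.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $w:=1/(4z^2)$. With independent Brownian bridges $B_1,B_2$, set $Z(u,v):=\sqrt\lambda B_1(u)-\sqrt\mu B_2(v)$.

Parametrise the lines $u-v=\pm\delta$ by $H:=\lambda u+\mu v$. The ranges of $H$ are $I_+=[\lambda\delta,1-\mu\delta]$ and $I_-=[\mu\delta,1-\lambda\delta]$. Let $Z^\pm_H$ denote $\pm Z$ on these lines. Both processes have covariance $H(1-H')-\lambda\mu\delta^2$ for $H\le H'$. We write $\sigma^2:=H(1-H)-\lambda\mu\delta^2$.

A *pattern* is a finite sequence of blocks $[a_i,b_i]$ with alternating signs, each contained in the corresponding $I_\pm$. The gap $a_{i+1}-b_i$ must be at least $2\mu\delta$ after a positive block, and at least $2\lambda\delta$ after a negative block. A block is *hit* if the corresponding $Z^\pm$ is at least $z$ somewhere on it.

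**Lemma 5.** *For $z>0$, the limit $\Pi$ exists and is the supremum, over patterns, of the probability that some block is hit. The single block $I_+$ gives $\Pi_{\rm sh}$.*

*Proof.* This is a uniform form of Raghavachari's argument. By the theorems of Donsker and Skorokhod, we may assume that the centred, scaled empirical differences converge to $Z$ uniformly on $[0,1]^2$, almost surely. Parametrised by $u+v$, the admissible curves form a compact set in the uniform norm.

Along curves converging to $\Gamma$, the upper limit of $\sqrt N[d(F_n,G_m)-\delta]$ is at most the maximum of $Z^\pm$ over the points where $\Gamma$ meets the two lines. For a fixed curve this maximum is the limit.

The gap conditions say exactly that a nondecreasing curve can pass from each block to the next. So the contact points of any curve lie in a pattern, and every pattern is traced by a curve. Finally, the maximum over a block has no atom at $z$, since $Z^\pm$ is a Brownian bridge given its values at the ends of the block. ∎

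**Lemma 6.** *Let $z\ge1$. Put $k(H):=z\sigma^{-3}\phi(z/\sigma)$ where $\sigma^2>0$, and $k:=0$ elsewhere. From now on, let*
$$A(x):=\int_{-\infty}^x(1-H)k\,dH,\qquad C(x):=\int_{-\infty}^xHk\,dH.$$
*For every block,*
$$\mathrm{Prob}\Big[\max_{[a,b]}Z^\pm\ge z\Big]+\mathrm{Prob}\Big[\min_{[a,b]}Z^\pm>z\Big]=A(b)-C(a).\tag{16}$$
*For all $x$, we have $C(x)=Q-A(1-x)$ and $A(x)\le C(x+w)$. The function $C'$ is unimodal and is nondecreasing up to $\frac12$. Also $\max k=8zQ/(\varrho^2\sqrt{2\pi})$.*

*Proof.* Put $\chi(H):=Q\,\Phi\big(z(2H-1)/(\varrho\sigma)\big)$. Differentiating, with $4\sigma^2+(1-2H)^2=\varrho^2$, shows that
$$A=\chi+\Phi(-z/\sigma),\qquad C=\chi-\Phi(-z/\sigma).$$
This gives the symmetry.

By continuity, it suffices to prove (16) for $a<b$ with $\sigma(a),\sigma(b)>0$. Drop the superscript and put $M:=\exp[-2(z-Z_a)(z-Z_b)/(b-a)]$. When both end values lie on the same side of $z$, this is the conditional probability of visiting $z$. The left side of (16) is therefore
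$$\mathrm{Prob}[Z_a>z]+\mathrm{Prob}[Z_b>z]+\mathbb E[M;Z_b<z]-\mathbb E[M;Z_a>z].$$
Write $\Delta=b-a$ and $\sigma=\sigma(b)$. Given $Z_b$, the increment $Z_b-Z_a$ is normal with mean $\Delta(1-b)Z_b/\sigma^2$ and variance $\Delta-\Delta^2[1+(1-b)^2/\sigma^2]$. Hence
$$\mathbb E[M;\ z-Z_b\in dy]=\frac1{\sigma\sqrt{2\pi}}\exp\Big(-\frac{z^2+2(1-2b)zy+\varrho^2y^2}{2\sigma^2}\Big)dy.$$
This measure has total mass $Q$, and mass $\chi(b)$ on $y>0$. Time reversal gives $\mathbb E[M;Z_a>z]=\chi(a)$, which proves (16).

By the bound $\Phi(-x)\le\phi(x)/x$,
$$\frac{A-C}{2w}\le4\sigma^4k\le H(1-H)k.$$
So Lemma 1 applies on $\{\sigma^2>0\}$ with $\ell=H$, and gives $A(x)\le C(x+w)$. If $x$ or $x+w$ lies outside that interval, the inequality is trivial.

Since $z^2\ge3\sigma^2$, the function $k$ increases with $\sigma$. This gives $\max k$, and the monotonicity of $C'$ up to $\frac12$. Beyond $\frac12$,
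$$(\log C')'=\frac1H-\frac{(2H-1)(z^2-3\sigma^2)}{2\sigma^4}$$
is decreasing, so $C'$ is unimodal. ∎

**Proof of Proposition 2a.** (i) Let $\eta:=\mathrm{Prob}[\min_{I_\pm}Z^\pm>z]$, which is the same for both signs. By (16) and symmetry,
$$\Pi_{\rm sh}=A(1-\mu\delta)-C(\lambda\delta)-\eta=A(1-\lambda\delta)-C(\mu\delta)-\eta\le Q.\tag{17}$$
A pattern with $j$ blocks is hit with probability at most
$$A(b_j)-C(a_1)-\eta-\sum_{i<j}\big[C(a_{i+1})-A(b_i)\big].$$
Every gap is at least $2\mu\delta\ge w$, so every bracket is nonnegative. By (17), we are done if the first block is positive or the last is negative.

Otherwise some gap follows a negative block. It contains an interval $[x,x+2\lambda\delta]\subset[\mu\delta,1-\mu\delta]$, and it suffices to show that
$$C(x+2\lambda\delta)-A(x)\ge C(\lambda\delta)-C(\mu\delta).$$
By symmetry we may assume $x+\lambda\delta\le\frac12$. The left side is at least $A(x+(\lambda-\mu)\delta)-A(x)$. This is at least the right side, because $x\ge\mu\delta$, and below $\frac12$ we have $A'\ge C'$ with $C'$ nondecreasing.

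(ii) By (i) we may assume $\beta:=w-2\mu\delta>0$. We may also assume $\delta\le\frac12$, since otherwise a pattern has only one block. A pattern is hit with probability at most
$$Q+\sum_{i<j}\big[C(b_i+w)-C(a_{i+1})\big].$$
The function $D(x):=C(x+\beta)-C(x)$ is nonnegative and unimodal. After a positive block, the bracket is at most $D(b_i+w-\beta)$. After a negative block, it is at most $-D(b_i+w)$, because $\delta\ge w$ implies $2\lambda\delta\ge w+\beta$.

These arguments of $D$ increase with $i$, and the signs alternate. Each superlevel set of $D$ is an interval, so the alternating sum is at most $\max D\le\beta\max k$. Finally, $\beta\le w(1-2\mu)\le w\varrho^2$, and so $\beta\max k\le Q/z$. ∎

**Proof of Proposition 2b.** Here $\delta=\gamma w\to0$ and $Q\sim e^{-2z^2}$. If blocks of both signs are hit, then $Z(u,v)-Z(u',v')\ge2z$ for some pair of points. These differences have variance at most $\frac14$. By Gaussian concentration (Borell, 1975), this event has probability at most $\exp[-2(2z-O(1))^2]=o(e^{-3z^2})$. The terms $C(\lambda\delta)$, $C(\mu\delta)$ and $\Phi(-z/\sigma(\lambda\delta))$ are also $o(e^{-3z^2})$.

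(i) Take the positive block $[\lambda\delta,\frac12]$ and the negative block $[\frac12+2\mu\delta,1-\lambda\delta]$. By (16),
$$\Pi\ge Q+A(\tfrac12)-C(\tfrac12+2\mu\delta)-o(e^{-3z^2}).$$
Now $A(\frac12)-C(\frac12)\sim\phi(2z)/z$, while the formula for $\max k$ gives
$$C(\tfrac12+2\mu\delta)-C(\tfrac12)\le(2\mu\gamma+o(1))\,\phi(2z)/z.$$
Hence $\Pi>Q\ge\Pi_{\rm sh}$ for large $z$.

(ii) By (17), $\Pi_{\rm sh}\sim e^{-2z^2}$. Since $\Pi_{\rm sh}\le\Pi\le2\Pi_{\rm sh}$, we have $1\le c\le2$. Proposition 2a(ii) gives $c(\gamma)=1$ for $\gamma\ge1$.

For the lower bounds we rescale locally, in the manner of Pickands (1969). Fix $R\ge0$, and fill $[\frac14,\frac34]$ with blocks of length $Rw$ separated by the smallest permitted gaps. The union $E$ of the blocks of one sign has period $2(R+\gamma)w$.

Put $\varepsilon:=\sqrt{\lambda\mu}\,\delta=O(z^{-2})$ and $z':=z+z^{-3/2}$. With an independent standard normal $\xi$, the process $B:=Z^\pm+\varepsilon\xi$ is the restriction of a standard Brownian bridge. In particular, $\mathrm{Prob}[\max Z^\pm\ge y]\le2e^{-2\max(y,0)^2}$. Conditioning on $\xi$ gives
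$$\mathrm{Prob}[\max_EB\ge z']\le\mathrm{Prob}[\max_EZ^\pm\ge z]+2e^{-2z^2}\,\mathbb E\big[e^{4z\varepsilon\xi};\ \varepsilon\xi>z^{-3/2}\big].$$
The last term is $o(e^{-2z^2})$.

The full bridge $B$ reaches $z'$ with probability $e^{-2z'^2}\sim e^{-2z^2}$. Condition on this event, and let $\tau$ be the first passage time. By Lemma 6 with $\sigma^2=H(1-H)$, the density of $\tau$ is proportional to $(1-H)k$ at level $z'$. It is unimodal, is $O(z)$, and concentrates at $\frac12$. The period is $O(z^{-2})$, so $\tau$ modulo the period becomes uniform in total variation.

By the strong Markov property, $w^{-1/2}[B(\tau+ws)-z']$ converges in law, conditionally on $\tau\to\frac12$, to $W(s)-s$, where $W$ is Brownian motion. Put
$$g(x):=\mathrm{Prob}\Big[W(s)>s\text{ for some }s\in x+\bigcup_{i\ge0}\big(2i(R+\gamma)+[0,R]\big)\Big].$$
Either $\tau\in E$, or the next block of $E$ starts at $\tau+xw$ with $0<x<R+2\gamma$. Adding the contributions of the two signs, we obtain
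$$c(\gamma)\ \ge\ \frac{R+\int_0^{R+2\gamma}g(x)\,dx}{R+\gamma}.\tag{18}$$
As $R\to\infty$, Fatou's lemma and time inversion show that the lower limit of the integral is at least
$$\int_0^\infty\mathrm{Prob}[W(s)>s\text{ for some }s\ge x]\,dx=\int_0^\infty2\Phi(-\sqrt x)\,dx=1.$$
So $c(\gamma)>1$ whenever $\gamma<1$.

Finally, take $R=0$ and let $\gamma\to0$. The set $\{s:W(s)>s\}$ almost surely contains an interval, so $g\to1$ uniformly on $[0,2\gamma]$. The right side of (18) then tends to 2. ∎

## 4. Conclusion

For equal samples, a crossing from $+\delta$ to $-\delta$ takes at least a fraction $\delta$ of the pooled distribution. The first and last visits to a high level $z$ are on average about $1/(4z^2)$ apart. At high levels, crossings pay exactly when the first length is shorter than the second. Above this threshold, the $p$-value for $d(F,G)\le\delta$ is given, up to $2p_0$, by the one-sided formula (1). Inequality (3) also confirms, for the upper tail, the faster convergence that Underwood and Paillusson observed numerically.

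Proposition 1 cannot hold for unequal samples uniformly in $z$. Take $m=2n$, $\delta=\frac14$ and $t=1$. For the shifted pair, the one-sided event is $\max U_i-\min V_j\le\frac14$. Given this event, $(\max U_i,\min V_j)$ concentrates at $(\frac5{12},\frac16)$, the maximiser of $u(1-v)^2$ on $u-v\le\frac14$. The opposite event concentrates at $(\frac7{12},\frac56)$. A curve that switches lines at $u=\frac12$ captures almost all of both events, so the factor 2 returns in the far tail.

We have not determined $c(\gamma)$ for $0<\gamma<1$, or the patterns that attain it. Nor do we know whether the condition $\delta(r-n\delta)\ge3$ in Proposition 1 can be removed.
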